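# Unknown Dynamics Are a Lower-Order Cost for Dueling Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling posterior sampling (DPS) learns from comparisons between trajectories. With known dynamics and a linear link, its Bayesian regret is controlled by the entropy $H(\pi^*)$ of the optimal policy. We prove that such a guarantee survives in finite time when the dynamics are unknown, for every prior and every smooth link with positive slope. After $N$ comparisons, the regret is $\tilde O(\sqrt{d\min\{H(\pi^*),d\}N})$, where $d$ is a Bellman-type rank, plus an additive cost for estimating the model. This cost is polylogarithmic in $N$ for tabular models. Under a linear link, it is proportional to the log-cardinality of any finite dynamics class with low occupancy rank. Both terms are necessary, and the bound also holds for posterior sampling with numerical rewards. The usual proof strategy is unavailable: we show that the information ratio about $\pi^*$ can be exponential in the horizon, even with two roll-outs and polynomially many states.

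## 1 INTRODUCTION

A reinforcement learning (RL) agent can be very uncertain about its environment while having little doubt about how to act. A clinician may understand a patient's physiology poorly and still hesitate over only a few treatment decisions. For linear bandits, Russo and Van Roy (2016) showed that Thompson sampling benefits from this distinction: its regret is at most $\sqrt{dHN/2}$, where $H$ is the entropy of the optimal action.

Novoseller et al. (2020) brought this viewpoint to preference-based RL (PBRL). They introduced DPS and stated a regret rate of order $\sqrt{SA\,H(\pi^*)N}$ for $S$ states and $A$ actions. Their guarantee is asymptotic because the argument waits for the dynamics to converge. They expected the dynamics to be the smaller cost, and asked for finite-time bounds, for general link functions, and for an analysis of the information ratio of the dynamics model. Subsequent finite-time analyses multiply $\sqrt N$ by the complexity of a class of models or value functions.

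We show that this complexity can be moved out of the leading term without changing the algorithm. For example, with a linear link, horizon $h$, arbitrary rewards and a finite class $\mathcal P$ of dynamics, every prior satisfies

$$\mathrm{Reg}(N)=\tilde O\Big(\sqrt{d\,\min\{H(\pi^*),d\}\,N}\;+\;d\,\bar d\,h^3\log|\mathcal P|\Big).$$

Here $\bar d$ is the dimension spanned by the candidate policies' occupancy measures, and $d\le\bar d$. The first term is the regret of a $d$-dimensional linear bandit, and the size of the model class enters only additively. We give a lower bound for each term. For stationary tabular dynamics, we also obtain the rate of Novoseller et al. in finite time.

The direct question about the information ratio has a negative answer: it can be $2^{\Omega(h)}$ with $h^2+2$ states per step. Our proof instead moves the optimality gaps of every plausible model onto one reference dynamics model. This produces a low-rank regret matrix whose error shrinks with the regret itself, so that uncertainty about the dynamics costs only its square.

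## 2 RELATED WORK

**Posterior sampling.** Osband et al. (2013) analyze posterior sampling RL (PSRL) through confidence sets. Information-theoretic analyses measure information about the environment or a quantization of it (Lu and Van Roy, 2019; Hao and Lattimore, 2022; Moradipari et al., 2023). Goo and Hong (2026) establish minimax optimality of PSRL with numerical rewards. Those worst-case rates and our prior-dependent bounds do not imply one another.

For general model classes, Foster et al. (2021) obtain bounds in which the log-cardinality of the class multiplies $N$ under the square root. Replacing the model by the policy as the learning target leads to a convexified class, which is exponentially hard for tabular RL with one roll-out per round (Foster et al., 2022). Liu et al. (2025) study intermediate targets such as value functions. Wagenmaker and Jamieson (2022) use explicit experiment design to obtain sample complexity bounds for linear MDPs whose leading term depends on a policy class.

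**Preference-based learning.** Finite-time PBRL guarantees include those of Saha et al. (2023), Wang et al. (2023), Wu and Sun (2024), and Chen et al. (2025). They concern other algorithms, and their leading terms include the complexity of a transition or value class. To our knowledge, no earlier regret bound for DPS or PSRL combines rank and policy entropy in the leading term while charging unknown dynamics only at lower order.

**Borrowed tools.** We use the trace inequality and entropy argument of Russo and Van Roy (2016), quantized targets as in Dong and Van Roy (2018), and the likelihood and eluder arguments of Liu et al. (2022). Using optimality gaps as costs is a form of reward shaping (Ng et al., 1999). Second-order dependence on a nuisance parameter is familiar from doubly robust evaluation (Kallus and Uehara, 2020). Our hard instances adapt the hidden combination locks of Sekhari et al. (2021) and Krishnamurthy et al. (2025).

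## 3 PROBLEM STATEMENT

**Preliminaries.** The state and action spaces are finite, with sizes $S$ and $A$. The horizon is $h$, and the initial distribution is known. A model $M=(p,r)$ consists of kernels $p_t(\cdot\mid s,a)$ and rewards $r(t,s,a)$. The true model is drawn from an arbitrary prior on a class $\mathcal M$, so its components may be correlated. Let $\mathcal P$ and $\mathcal R$ be the dynamics and rewards occurring in $\mathcal M$.

We write $P_p^\pi$ and $\mathbb E_p^\pi$ for the law and expectation of a roll-out of $\pi$, and $\mathbb E_p^{\pi,\pi'}$ for two independent roll-outs.

**Assumption 1.** For every $r\in\mathcal R$ and every length-$h$ state-action sequence $\tau$, the utility $r(\tau)=\sum_t r(t,s_t,a_t)$ lies in $[0,1]$.

**Assumption 2.** Comparing $\tau_1,\tau_2$ gives a label $y\in\{-1,1\}$ with conditional mean $g(\Delta_r)$, where $\Delta_r=r(\tau_2)-r(\tau_1)$. The link $g:[-1,1]\to[-1,1]$ is known and twice continuously differentiable, and $g'\ge1/\kappa>0$.

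The link enters through

$$\gamma=\kappa\max|g''|,\qquad b=\max_{|x|\le1,\;y=\pm1}\Big|x+\frac{y-g(x)}{g'(x)}\Big|\in[1,1+2\kappa].$$

The linear link $g(x)=x$ has $\gamma=0$ and $b=1$.

**Learning problem.** Let $V_M(\pi)=\mathbb E_p^\pi r(\tau)$. Let $\pi^*=\pi^*(M)$ be a deterministic policy returned by value iteration, so that it is optimal from every step and state. Ties may be broken arbitrarily, and we regard the choice as part of $M$. Let $\Pi$ be the set of these policies over $\mathcal M$. In iteration $i$, the agent rolls out $\pi_{i1},\pi_{i2}$ and observes both trajectories and a label. Its Bayesian regret is

$$\mathrm{Reg}(N)=\mathbb E\sum_{i=1}^N\big[2V_M(\pi^*)-V_M(\pi_{i1})-V_M(\pi_{i2})\big].$$

The total optimality gap of a trajectory is

$$\Lambda_M(\tau)=\sum_t\big[V^*_{M,t}(s_t)-Q^*_{M,t}(s_t,a_t)\big]\in[0,h].$$

**Definition 1.** The *gap rank* $d\ge1$ is an upper bound, over $p\in\mathcal P$, on the dimension spanned by the functions $\pi\mapsto\mathbb E_p^\pi\Lambda_M$ on $\Pi$, as $M$ ranges over $\mathcal M$. The *occupancy rank* $\bar d$ is the largest dimension, over $p\in\mathcal P$, spanned by the step-state-action occupancy measures of the policies in $\Pi$.

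The spaces in this definition may depend on $p$. We can always take $d\le\bar d\le hSA$. Low occupancy rank was studied by Du et al. (2021).

If the Q-type Bellman rank is $k$ at every step (Jin et al., 2021), we can take $d\le hk+2$. Indeed, in a model $M'=(p,r')$, the average Bellman errors of $Q^*_M$ along $\pi$ sum to $V_M(\pi^*(M))-V_{M'}(\pi)-\mathbb E_p^\pi\Lambda_M$.

**Additional notation.** Let $\mathrm{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Entropy $H$ and mutual information $I$ are in nats. The symbol $\lesssim$ hides absolute constants, $c_g$ denotes a constant depending only on $g$, and $N\ge2$.

## 4 ALGORITHM

We analyze DPS with exact posterior updates.

> **Algorithm 1: DPS (Novoseller et al., 2020).** For $i=1,2,\dots$:
>
> 1. Draw $M_{i1},M_{i2}$ independently from the posterior.
> 2. Roll out $\pi_{i1}=\pi^*(M_{i1})$ and $\pi_{i2}=\pi^*(M_{i2})$.
> 3. Condition on $O_i$, which consists of the policies, trajectories and label.

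### 4.1 ASSIGNING CREDIT UNDER A REFERENCE MODEL

The following objects appear only in the analysis.

**Definition 2.** A *certificate* consists of a set $\mathcal C\subseteq\mathcal M$, a reference model $M^\circ=(p^\circ,r^\circ)\in\mathcal C$, and functions $u,v:\Pi\to[0,\infty)$. For all $(p,r),(p',r')\in\mathcal C$ and $\pi,\pi'\in\Pi$, they must satisfy

$$\mathrm{hel}(P_p^\pi,P_{p^\circ}^\pi)\le u(\pi),\qquad \mathbb E_{p'}^{\pi,\pi'}(\Delta_r-\Delta_{r^\circ})^2\le v(\pi)^2+v(\pi')^2.$$

We call $\mathcal E_p,\mathcal E_r$ *estimation costs* if, for each $n\le N$, the first $n-1$ iterations determine a certificate with

$$\mathbb P(M\notin\mathcal C)\le N^{-2},\qquad \mathbb E\,u(\pi^*)^2\le\mathcal E_p/n,\qquad \mathbb E\,v(\pi^*)^2\le\mathcal E_r/n.$$

Fix a certificate. For $M=(p,r)\in\mathcal C$, define

$$R_M(\pi)=\mathbb E_p^\pi\Lambda_M,\qquad G_M(\pi)=\mathbb E_{p^\circ}^\pi\Lambda_M.$$

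By telescoping, $R_M(\pi)=V_M(\pi^*(M))-V_M(\pi)$. The functions $G_M$ are nonnegative and lie in one $d$-dimensional space. Also $G_M(\pi^*(M))=0$, because this policy has zero gap at every state. Fact 2 in Appendix A.1 gives

$$\big|\sqrt{R_M(\pi)}-\sqrt{G_M(\pi)}\big|\le\sqrt h\,u(\pi).\tag{1}$$

To handle the link, define the corrected label $\hat y=\Delta_{r^\circ}+(y-g(\Delta_{r^\circ}))/g'(\Delta_{r^\circ})$. Then $|\hat y|\le b$, and Taylor's theorem gives

$$\big|\mathbb E[\hat y\mid M,\pi_1,\pi_2]-V_M(\pi_2)+V_M(\pi_1)\big|\le\tfrac\gamma2\big(v(\pi_1)^2+v(\pi_2)^2\big).\tag{2}$$

## 5 THEORETICAL RESULTS

The argument has three steps. We bound the estimation costs, bound the regret for a prior supported on a certified set, and then restart this analysis at doubling times. Complete proofs are in the appendices.

**Estimating the model.**

**Proposition 1.** *For every prior:*

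*(a) If $\mathcal P$ is finite, one can take $\mathcal E_p\lesssim\bar d\,h^2\log(|\mathcal P|N)\log^2(\bar dN)$ and $\mathcal E_r=2N$.*

*(b) For any $\mathcal M$, one can take $\mathcal E_p,\mathcal E_r\le c_g\,\mathrm{poly}(S,A,h)\log^3N$.*

**Bounding the regret on a certified set.** For a matrix $X$ whose rows and columns are indexed by a finite probability space, write $\bar X=\mathbb EX(z,z')$ and $\|X\|^2=\mathbb EX(z,z')^2$, with $z,z'$ independent.

**Lemma 1.** *Let $R,G$ be nonnegative matrices with $\operatorname{rank}G\le d$, $G(z,z)\le\eta$ for all $z$, and $|\sqrt R-\sqrt G|\le e$ entrywise. If $T-R$ is a function of the row plus a function of the column, then*

$$\bar R-\bar T\le3\sqrt d\,\|T\|+20\,d\,e^2+2\eta.$$

The perturbation $e$ enters quadratically. This yields the central estimate.

**Proposition 2.** *If the prior is supported on the set $\mathcal C$ of a certificate, then for $n\le N$,*

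$$\mathrm{Reg}(n)\lesssim b\sqrt{d\min\{H(\pi^*),d\log(hN)\}\,n\log N}+n\,\mathbb E\Big[dh\,u(\pi^*)^2+\gamma\sqrt d\,v(\pi^*)^2+\tfrac1N\Big].$$

*Proof sketch.* Let $R$ be the matrix of regrets and $T$ its doubly centered version, which the labels reveal. Rare policies with large $u$ would spoil a direct use of Lemma 1. We therefore group policies by the scale of their uncertainty and apply the lemma to each diagonal block.

**Obtaining the regret rate.** Every future DPS policy has the same conditional law as $\pi^*$. A certificate therefore keeps its average accuracy at all later iterations, and logarithmically many certificates suffice.

**Theorem 1.** *For every prior with estimation costs $\mathcal E_p,\mathcal E_r$, DPS satisfies*

$$\mathrm{Reg}(N)\lesssim b\sqrt{d\min\{H(\pi^*),d\log(hN)\}\,N\log N}+\big(dh\,\mathcal E_p+\gamma\sqrt d\,\mathcal E_r\big)\log N+1.$$

*The same bound, with $b=1$ and $\gamma=0$, holds for PSRL when each roll-out comes with a score in $[0,1]$ of conditional mean $r(\tau)$.*

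Proposition 1(b) makes the additive term polylogarithmic in $N$ for every link in Assumption 2. Proposition 1(a) gives a bound free of $S$ and $A$.

**Corollary 1.** *With the linear link, finite $\mathcal P$ and arbitrary $\mathcal R$, every prior satisfies*

$$\mathrm{Reg}(N)=\tilde O\Big(\sqrt{d\min\{H(\pi^*),d\}N}+d\,\bar d\,h^3\log(2|\mathcal P|)\Big),$$

*where $\tilde O$ hides powers of $\log(\bar dhN)$. The same holds for PSRL.*

For example, suppose that the policies in $\Pi$ agree outside $m$ step-state pairs. The performance difference identity gives $\bar d\le m(A-1)+1$, and $H(\pi^*)\le m\log A$. The leading term of Theorem 1 is then independent of $S$, even if every transition and reward is unknown.

**Stationary dynamics.** Optimality gaps depend on the step even when the model does not, so Theorem 1 may have $d$ of order $hSA$. Using the observed transitions removes the factor $h$. Let $n_p^\pi(s,a)$ be the expected number of visits to $(s,a)$, and define the coverability-type quantity (cf. Xie et al., 2023)

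$$D=\sup_{p\in\mathcal P}\sum_{s,a}\max_{\pi\in\Pi}\min\{1,n_p^\pi(s,a)\}\le SA.$$

**Theorem 2.** *Suppose that the kernels do not depend on $t$ and that $\mathcal R$ spans at most $k$ dimensions. For every prior,*

$$\mathrm{Reg}(N)\lesssim\sqrt{(b^2k+D)\,H(\pi^*)\,N}+c_g\,\mathrm{poly}(S,A,h)\,N^{1/3}\log^4N.$$

With stationary rewards, $k\le SA$. Since $H(\pi^*)\le Sh\log A$, the leading term under the linear link is $O(S\sqrt{AhN\log A})$. This is the rate stated asymptotically by Novoseller et al.

**Lower bounds.**

**Theorem 3.** *Under the linear link, each of the following holds for some prior and for every algorithm.*

*(a) For $d\ge2$ and $N\ge d^2$: the dynamics are known, the gap rank is $d$, $H(\pi^*)\le d$, and $\mathrm{Reg}(N)\gtrsim d\sqrt N$.*

*(b) For integers $h\ge4$ and $1\le n\le2^{h-4}$: $A=2$, $\bar d\le4h$, $H(\pi^*)\le h$, $\log|\mathcal P|\le5h^2n$, and $\mathrm{Reg}(n)\ge n$.*

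*(c) For $h\ge6$: $A=2$, $S=h^2+2$, and the first iteration has information ratio*

$$\frac{\big(\mathbb E[V_M(\pi^*)-V_M(\pi_{12})]\big)^2}{I(\pi^*;O_1)}\ge\frac{2^h}{400h}.$$

*In (b) and (c), the reward function is known.*

**Discussion.** By (a), the $d\sqrt N$ term in Corollary 1 is optimal up to logarithms. By (b), the linear dependence on $\log|\mathcal P|$ is necessary, up to polynomial factors in $\bar d$ and $h$. By (c), neither Theorem 1 nor Theorem 2 can follow from a uniform bound on the information ratio about $\pi^*$.

The results require exact posterior sampling and make no claim about its computational cost. The lower-order polynomials are not optimized, and $b$ can be large for a saturating link. We do not claim minimax optimality over all tabular MDPs. Part (c) uses a correlated prior and leaves open the per-iteration ratio under independent Dirichlet priors.

## 6 CONCLUSION

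Up to logarithms, the leading regret term of posterior sampling with unknown dynamics is that of a linear bandit: it depends on a rank and on the entropy of the optimal policy. Estimating the rest of the model contributes a lower-order cost, which cannot be avoided. It remains to find the sharp dependence of that cost on the rank and horizon, and to determine how accurate approximate posterior sampling must be to preserve the separation.

# APPENDICES

## A DERIVATION OF THE REGRET BOUNDS

### A.1 FACTS ABOUT HELLINGER DISTANCE AND RANK

We use $\mathrm{TV}\le\mathrm{hel}\le\sqrt{\mathrm{KL}}$. Squared Hellinger distance is jointly convex, is subadditive over independent coordinates, and contracts under Markov kernels.

**Fact 1.** By Cauchy–Schwarz, $\sum|P-Q|\,|F|\le\mathrm{hel}(P,Q)\sqrt{2\mathbb E_PF^2+2\mathbb E_QF^2}$.

**Fact 2.** If $0\le F\le c$, the triangle inequality gives $|\sqrt{\mathbb E_PF}-\sqrt{\mathbb E_QF}|\le\sqrt c\,\mathrm{hel}(P,Q)$.

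**Fact 3.** Let $\epsilon_t^2=\mathbb E_p^\pi\,\mathrm{hel}^2\big(p_t(\cdot\mid s_t,a_t),p'_t(\cdot\mid s_t,a_t)\big)$. Then

$$\tfrac12\max_t\epsilon_t\le\mathrm{hel}(P_p^\pi,P_{p'}^\pi)\le\sum_t\epsilon_t.$$

For the upper bound, replace the kernels one at a time, starting from the last. For the lower bound, $\epsilon_t$ is the distance between the two laws obtained by attaching $p_t$ or $p'_t$ to the $p$-law of $(s_t,a_t)$. Each is within $\mathrm{hel}(P_p^\pi,P_{p'}^\pi)$ of the $p'$-law of $(s_t,a_t,s_{t+1})$.

**Fact 4.** $|\mathbb EX(z,z)|\le\sqrt{\operatorname{rank}X}\,\|X\|$. This is the trace–Frobenius inequality applied to the matrix $\sqrt{\lambda(z)\lambda(z')}X(z,z')$, where $\lambda$ is the law of $z$.

### A.2 ESTIMATING THE MODEL

**Lemma 2.** *Let $\mathcal F$ be a set of $[0,1]$-valued functions spanning at most $m$ dimensions, and let $\beta\ge1$. For any points $x_1,\dots,x_N$, define*

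$$\omega_i=\sup\Big\{f(x_i):f\in\mathcal F,\ \sum_{j<i}f(x_j)\le\beta\Big\},$$

*with $\sup\emptyset=0$. Then $\sum_i\omega_i\lesssim m\beta\log^2(mN)$.*

*Proof.* Choose a maximum-volume basis among the evaluation functionals at the $x_i$. In these coordinates, $f(x_i)=\langle\theta_f,\phi_i\rangle$ with $\phi_i\in[-1,1]^m$ and $\theta_f\in[0,1]^m$.

Fix $\epsilon\in[1/N,1]$. Process the indices with $\omega_i>\epsilon$ in order, choosing a feasible $f$ with $f(x_i)>\epsilon$. Place $i$ in one of $\lceil\beta/\epsilon\rceil$ buckets whose current members satisfy $\sum_jf(x_j)\le\epsilon$. Such a bucket exists by averaging.

Let $W=(\epsilon^2/m)\mathrm{Id}+\sum_j\phi_j\phi_j^\top$, summed over those members. Then $\|\theta_f\|_W^2\le2\epsilon^2$, so $\|\phi_i\|_{W^{-1}}^2\ge1/2$. Each insertion multiplies $\det W$ by at least $3/2$, while its total growth is at most $(1+mN^3)^m$. Each bucket therefore has $O(m\log(mN))$ members. Integrating the resulting count over $\epsilon\in[1/N,1]$ proves the claim. ∎

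**Proof of Proposition 1.**

*Confidence sets.* Given the policies, the probability $Q(o)$ of an outcome is a known factor times $\ell_p(o)\ell_r(o)$. Here $\ell_p$ is the product of the transition probabilities and $\ell_r=(1+yg(\Delta_r))/2$.

Let $\theta$ denote either true parameter, and let $Q'$ be the law obtained by replacing only that parameter by $\theta'$. Choose $K$ functions $\bar\ell$ such that each $\ell_{\theta'}$ is dominated by one of them. We require that substituting $\bar\ell$ for $\ell_\theta$ always gives a measure $\bar Q$ of mass at most $1+N^{-2}$.

- For finite $\mathcal P$, take $K=|\mathcal P|$.
- For general $\mathcal P$, round transition probabilities up to multiples of $1/(4hSN^2)$. This gives $\log K\lesssim hS^2A\log(hSN)$.
- For rewards, take a sup-norm net of the utilities and add a small constant to each label probability. This gives $\log K\le c_g\,hSA\log N$.

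Put $\beta=1+\log(4KN^2)$. At iteration $i$, retain the parameters whose log-likelihood is within $\beta$ of the supremum.

Let $\alpha_j=\sum_o\sqrt{\bar Q_j(o)Q_j(o)}$. The running products of

$$\frac{\bar\ell/\ell_\theta}{1+N^{-2}}\qquad\text{and}\qquad\sqrt{\bar\ell/\ell_\theta}\,\exp(1-\alpha_j)$$

are nonnegative supermartingales. By Ville's inequality, with probability at least $1-N^{-2}/2$, all $\bar\ell$ and $i\le N$ satisfy

$$\sum_{j<i}\log\frac{\bar\ell}{\ell_\theta}\le\beta,\qquad\sum_{j<i}\Big(1-\alpha_j+\tfrac12\log\frac{\bar\ell}{\ell_\theta}\Big)\le\beta.$$

The first inequality shows that $\theta$ is retained. If $\bar\ell\ge\ell_{\theta'}$, then $1-\alpha_j\ge\frac12\mathrm{hel}^2(Q_j,Q_j')-1/N$. The second inequality therefore shows that every retained $\theta'$ satisfies

$$\sum_{j<i}\mathrm{hel}^2(Q_j,Q'_j)\le3\beta+2.\tag{3}$$

Let $\mathcal C_i$ contain the models with retained dynamics and, in part (b), retained rewards. If this set is empty, replace it by any singleton. Choose $M_i^\circ\in\mathcal C_i$. The failure event has probability at most $N^{-2}$ and contributes $O(1)$ to the sums below.

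*Dynamics.* Let $u_i$ be the smallest function allowed by Definition 2. With $\epsilon_t$ as in Fact 3, put $f_{p'}(\pi)=\sum_t\epsilon_t^2/(2h)\in[0,1]$. These functions are linear in the true occupancy measure, so they span at most $\bar d$ dimensions. Fact 3 and (3) give

$$\sum_{j<i}f_{p'}(\pi_{j1})\lesssim\beta,\qquad u_i(\pi)^2\le8h^2\sup_{p'}f_{p'}(\pi),$$

where $p'$ ranges over retained dynamics. Lemma 2 yields

$$\sum_i\mathbb E\,u_i(\pi_{i1})^2\lesssim\bar d\,h^2\beta\log^2(\bar dN).$$

*Rewards.* In part (a), take $v_i\equiv\sqrt2$. In part (b), put

$$f_{r'}(\pi,\pi')=\tfrac14\mathbb E_p^{\pi,\pi'}(\Delta_r-\Delta_{r'})^2\le\kappa^2\mathrm{hel}^2(Q,Q').$$

These functions take values in $[0,1]$. They are quadratic in $r-r'$, so they span at most $(hSA)^2$ dimensions.

Let $W_i(\pi,\pi')$ be the supremum over $\mathcal C_i$ of the squared error in Definition 2. By Fact 2,

$$W_i(\pi,\pi')\lesssim\sup_{r'}f_{r'}(\pi,\pi')+u_i(\pi)^2+u_i(\pi')^2.$$

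Lemma 2 now bounds $\sum_i\mathbb EW_i(\pi_{i1},\pi_{i2})$ by $c_g\,\mathrm{poly}(S,A,h)\log^3N$. Set $v_i(\pi)^2=2\mathbb E_{\pi''}W_i(\pi,\pi'')$, with $\pi''$ a posterior sample. Inserting an independent roll-out of $\pi''$ shows that $W_i(\pi,\pi')\le v_i(\pi)^2+v_i(\pi')^2$.

*Choosing a certificate.* Given the past, $\pi_{i1}$ has the law of $\pi^*$. By averaging, for each $n$ there is a deterministic $i\le n$ at which $\mathbb Eu_i(\pi^*)^2$ and, in part (b), $\mathbb Ev_i(\pi^*)^2$ are at most $2/n$ times their summed bounds. Use that certificate. Part (a) uses only trajectories, so it also applies to PSRL. ∎

### A.3 BOUNDING THE REGRET ON A CERTIFIED SET

**Proof of Lemma 1.** Let $\tilde X$ denote $X$ minus its row and column means, plus $\bar X$. This operation is an orthogonal projection and does not increase rank. Also $\tilde R=\tilde T$.

Since $\mathbb E\tilde G(z,z)=\mathbb EG(z,z)-\bar G$, Fact 4 gives

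$$\bar G\le\eta+\sqrt d\,\|\tilde G\|\le\eta+\sqrt d\,\big(\|T\|+\|R-G\|\big).$$

Entrywise, $|R-G|\le2e\sqrt R+e^2$, so $\|R-G\|\le2e\sqrt{\bar R}+e^2$. Using $\bar R\le\bar G+\|R-G\|$,

$$\bar R\le\eta+\sqrt d\,\|T\|+4e\sqrt{d\bar R}+2\sqrt d\,e^2\le\eta+\sqrt d\,\|T\|+\tfrac12\bar R+10de^2.$$

Rearrange and use $|\bar T|\le\|T\|$. ∎

**Proof of Proposition 2.**

*Levels.* Put $c(\pi)=dh\,u(\pi)^2+\gamma\sqrt d\,v(\pi)^2$. Divide $\Pi$ into $L\lesssim\log N$ levels:

- the level $c\le1/N$;
- the levels $2^{j-1}/N<c\le2^j/N$, for $1\le j\le\lceil\log_2N\rceil$;
- a last level containing the remaining policies, on which $c>1$.

*Targets.* We use a finite-valued function $Z=Z(M)$, fixed over time, that determines the level of $\pi^*(M)$ and satisfies

$$Z(M)=Z(M')\quad\Longrightarrow\quad G_M(\pi^*(M'))\le1/N.\tag{4}$$

One choice is $Z=\pi^*$. For another, recall that the functions $G_M$ lie in a sup-norm ball of radius $h$ in $d$ dimensions. Partition this ball into at most $(1+4hN)^d$ cells of diameter at most $1/N$. Let $Z$ record the cell of $G_M$ and the level of $\pi^*(M)$. Then (4) holds because $G_{M'}(\pi^*(M'))=0$, and $H(Z)\lesssim d\log(hN)$.

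*One iteration.* Condition on the history. Let $\lambda$ be the law of $Z$, and let $M'$ be the second posterior sample. Define

$$R(z,z')=\mathbb E\big[R_M(\pi^*(M'))\mid Z(M)=z,\ Z(M')=z'\big],$$

and define $G$ in the same way. The iteration's expected regret is $2\bar R$. Since $M$ and $M'$ are independent, $\operatorname{rank}G\le d$. By (4), $G(z,z)\le1/N$.

Let $T=\tilde R$ and

$$Y(z,z')=\mathbb E[\hat y\mid Z(M)=z,Z(M')=z']-\mathbb E[\hat y\mid Z(M')=z'].$$

Pinsker's and Jensen's inequalities give

$$\|Y\|^2\le2b^2I(Z;O).\tag{5}$$

Writing $\bar v^2=\mathbb Ev(\pi^*)^2$, equation (2) gives

$$|Y(z,z')+T(z,z')|\le\gamma\big(\mathbb E[v(\pi^*)^2\mid Z=z']+\bar v^2\big).\tag{6}$$

The levels partition the values of $Z$ into blocks $B$. A subscript $B$ denotes averaging over $B\times B$ under the conditional law $\lambda(\cdot\mid B)$. Since $R-T$ is the row mean plus the column mean minus $\bar R$,

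$$\bar R=\sum_B\lambda(B)\,(\bar R_B-\bar T_B).\tag{7}$$

On the last level, $\bar R_B-\bar T_B\le3$, so that block contributes at most $3\mathbb Ec(\pi^*)$.

On any other level, let $c_B$ be the upper endpoint. Every policy in that level has $c_B\le2c(\pi)+1/N$. Equation (1) and Minkowski's inequality give $|\sqrt R-\sqrt G|\le\sqrt{c_B/d}$ on $B\times B$. Lemma 1 and (6) therefore yield

$$\bar R_B-\bar T_B\lesssim\sqrt d\,\|Y\|_B+c_B+\gamma\sqrt d\,\bar v^2.$$

The squares $B\times B$ are disjoint, so $\sum_B\lambda(B)\|Y\|_B\le\sqrt L\,\|Y\|$. Substituting into (7) and using (5),

$$\bar R\lesssim b\sqrt{dL\,I(Z;O)}+\mathbb Ec(\pi^*)+1/N.$$

*Summation.* By the chain rule, the expected information gains sum to at most $H(Z)$. The posterior mean of $c(\pi^*)$ has the same expectation at every iteration. Cauchy–Schwarz and the better of the two targets finish the proof.

For PSRL, let $M'$ be the single sample and let $\hat y$ be the score. Then $\tilde Y=-T$, so $\|T\|\le\|Y\|$. Apply the block argument directly to $T$, with $b=1$ and $\gamma=0$. ∎

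### A.4 OBTAINING THE REGRET RATE

**Lemma 3.** *Suppose that, for nonnegative constants $\Gamma,a_0,a_1,a_2$, every prior supported on a certified set satisfies*

$$\mathrm{Reg}(n)\le\sqrt{\Gamma H(\pi^*)n}+n\,\mathbb E\big[a_0+a_1u(\pi^*)^2+a_2v(\pi^*)^2\big]\qquad(n\le N).$$

*Then every prior with estimation costs $\mathcal E_p,\mathcal E_r$ satisfies*

$$\mathrm{Reg}(N)\lesssim\sqrt{\Gamma H(\pi^*)N}+a_0N+(a_1\mathcal E_p+a_2\mathcal E_r)\log N+1.$$

*The statement also holds with a constant in place of $H(\pi^*)$ in both displays.*

*Proof.* For $n=1,2,4,\dots\le N$, consider iterations $n,\dots,2n-1$. Condition on the earlier history. Let $\nu$ be the posterior, and take the certificate for $n$.

Every later sample has marginal law $\nu$. Hence the true model and all $2n$ samples lie in $\mathcal C$, except with probability at most $(2n+1)(1-\nu(\mathcal C))$.

Conditioning on $\mathcal C$ commutes with Bayesian updating. On the event just described, the joint law of the model, samples and observations is therefore dominated by $\nu(\mathcal C)$ times their law under the algorithm with prior $\nu(\cdot\mid\mathcal C)$. Regret is nonnegative, so the expected regret of these iterations is at most

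$$\nu(\mathcal C)\,\mathrm{Reg}_{\nu(\cdot\mid\mathcal C)}(n)+6n^2(1-\nu(\mathcal C)).$$

Concavity of entropy gives $\nu(\mathcal C)H_{\nu(\cdot\mid\mathcal C)}(\pi^*)\le H_\nu(\pi^*)$ and $\mathbb EH_\nu(\pi^*)\le H(\pi^*)$. After taking expectations, the bound is at most

$$\sqrt{\Gamma H(\pi^*)n}+a_0n+a_1\mathcal E_p+a_2\mathcal E_r+6n^2/N^2.$$

Sum over $n$. The argument for PSRL is the same, with one sample per iteration. ∎

Applying Lemma 3 to each of the two bounds in Proposition 2 proves **Theorem 1**. Substituting Proposition 1(a) with $\gamma=0$ proves **Corollary 1**.

### A.5 STATIONARY DYNAMICS

We prove Theorem 2. Consider one iteration with a posterior supported on a certified set. Let $\lambda$ be the law of $z=\pi^*$, and let $I=I(\pi^*;O)$. Put $w^2=u^2+v^2$, and write $\bar u^2,\bar w^2$ for the $\lambda$-averages of $u^2,w^2$.

Using $V_M=V_{(p,r-r^\circ)}+V_{(p,r^\circ)}$, split the regret of one roll-out as $\rho_r+\rho_p$.

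**Reward part.** Let

$$a_M(\pi)=\mathbb E_{\pi'\sim\lambda}\mathbb E_p^{\pi',\pi}[\Delta_r-\Delta_{r^\circ}],\qquad T(z,\pi)=\mathbb E[a_M(\pi)\mid\pi^*=z]-\mathbb Ea_M(\pi).$$

Then $\rho_r=\mathbb E_\lambda T(\pi,\pi)$ and $|T(z,\pi)|\le2(w(\pi)+\bar w)$.

Define $T^\circ$ in the same way with $p^\circ$ in place of $p$. It has rank at most $k$, and Fact 1 gives

$$|T-T^\circ|(z,\pi)\le2\big(w(\pi)^2+\bar w^2\big).$$

Form $Y$ as in Appendix A.3 from the statistic $\hat y-\Delta_{r^\circ}$, whose magnitude is at most $2b$. Then $\|Y\|^2\le8b^2I$, and $|Y-T|(z,\pi)\le\gamma(w(\pi)^2+\bar w^2)$.

For $\theta>0$, apply Fact 4 to $T^\circ$ restricted to rows and columns with $w^2\le\theta$. The other policies contribute at most $4\bar w^2/\sqrt\theta$. Thus

$$\rho_r\lesssim b\sqrt{kI}+(1+\gamma)\sqrt k\,(\theta+\bar w^2)+\bar w^2/\sqrt\theta.\tag{8}$$

**Dynamics part.** Write $j=(s,a)$. All sums over $t$ run over $t<h$. Under $M^\circ$, let $\mu_t^z(j)$ be the occupancy measure of policy $z$ and $W_t^z$ its value function. Set

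$$n^z(j)=\sum_t\mu_t^z(j),\qquad q(j)=\mathbb E_\lambda n^z(j),\qquad m(j)=\max_{z\in\Pi}\min\{1,n^z(j)\},$$

$$\phi_z(j,s')=\sum_t\mu_t^z(j)\big[W_{t+1}^z(s')-p^\circ W_{t+1}^z(j)\big].$$

We omit pairs with $q(j)=0$ from sums that divide by $q$. Under $p^\circ(\cdot\mid j)$, the function $\phi_z(j,\cdot)$ has mean zero, and its range has length at most $n^z(j)$. Cauchy–Schwarz and the law of total variance give

$$\mathbb E_{p^\circ}\phi_z(j,\cdot)^2\le n^z(j)\sum_t\mu_t^z(j)\operatorname{Var}_{p^\circ(\cdot\mid j)}W_{t+1}^z\le n^z(j)m(j).\tag{9}$$

Also $n^z(j)^2\le h\,n^z(j)m(j)$.

Fix dynamics $p$ from $\mathcal C$. Let $q_p$ be the analogue of $q$ under $p$, and put $\epsilon(j)=\mathrm{hel}(p(\cdot\mid j),p^\circ(\cdot\mid j))$. Facts 2 and 3 give

$$q(j)\epsilon(j)^2\le4h\bar u^2,\qquad\big|\sqrt{q_p(j)}-\sqrt{q(j)}\big|\le\sqrt h\,\bar u.\tag{10}$$

Let $J=\{j:q(j)>h^3\bar u^2\}$. On $J$, we have $q_p\le4q$ and $\epsilon^2\le4/h^2$. For every $j$ with $q(j)>0$,

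$$\big|1-\mathbf 1_J(j)\,q_p(j)/q(j)\big|\le3h^{3/2}\bar u/\sqrt{q(j)}.\tag{11}$$

Define the statistic

$$\psi_z(\tau)=\sum_t\mathbf 1_J(j_t)\,\phi_z(j_t,s_{t+1})/q(j_t).$$

Let $\xi_z(j)=\mathbb E_p\phi_z(j,\cdot)$, so that $|\xi_z(j)|\le n^z(j)\epsilon(j)$. A roll-out of a policy drawn from $\lambda$ has

$$\mathbb E_p^\lambda\psi_z=\sum_{j\in J}\frac{q_p(j)}{q(j)}\,\xi_z(j).$$

By the simulation identity, $X(p,z):=V_{(p,r^\circ)}(z)-V_{M^\circ}(z)$ is the sum of $(p-p^\circ)W_{t+1}^z(j)$ weighted by the occupancy measure of $z$ under $p$. Replacing that measure by $\mu^z$ gives $\sum_j\xi_z(j)$. By Facts 1 and 3, this replacement costs at most $4h\,u(z)^2$. Equations (10) and (11) now give

$$\big|X(p,z)-\mathbb E_p^\lambda\psi_z\big|\le4h\,u(z)^2+6h^2\bar u^2\sum_j\frac{n^z(j)}{q(j)}.\tag{12}$$

On $J$, Fact 2 and (9) give $\mathbb E_p\phi_z^2\le10n^zm$, and we also have $h\xi_z^2\le4n^zm$. Splitting $\psi_z$ into a martingale and its drift,

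$$\mathbb E_p^\lambda\psi_z^2\le2\sum_{j\in J}\frac{q_p(j)}{q(j)^2}\big[\mathbb E_p\phi_z(j,\cdot)^2+h\,\xi_z(j)^2\big]\le112\sum_j\frac{n^z(j)m(j)}{q(j)}.\tag{13}$$

The right sides of (12) and (13) do not depend on $p$. Their $\lambda$-averages are at most $10h^2SA\bar u^2$ and $112D$, respectively.

Finally, $\rho_p=\mathbb EX(p,\pi^*)-\mathbb EX(p,z)$, where $z\sim\lambda$ is independent of $M$. Apply Fact 1 to $\psi$ under the joint law of $(\pi^*,\tau_1)$ and under the product of its marginals. Their squared Hellinger distance is at most $I$, so

$$\rho_p\lesssim\sqrt{DI}+h^2SA\,\bar u^2.\tag{14}$$

Take $\theta=N^{-2/3}$, and sum (8) and (14) using the chain rule and Cauchy–Schwarz. Lemma 3 and Proposition 1(b) prove Theorem 2. ∎

## B NECESSITY OF BOTH TERMS

**Proof of Theorem 3(a).** We use the standard hypercube argument for linear bandits (cf. Dani et al., 2008). Let $h=1$, let the actions be $\{\pm1\}^{d-1}$, and draw $\sigma$ uniformly from the same set. Put

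$$r(a)=\tfrac12+\epsilon\langle\sigma,a\rangle,\qquad\epsilon=\frac1{16\sqrt N}.$$

The gaps are affine in $a$, so they span at most $d$ dimensions.

All label means lie in $[-1/8,1/8]$, and flipping one coordinate of $\sigma$ changes them by at most $4\epsilon$. The corresponding histories therefore have KL divergence at most $17N\epsilon^2$ and total variation below $1/5$. Each coordinate of each played action is thus wrong with probability at least $2/5$. Each error costs $2\epsilon$, so $\mathrm{Reg}(N)\ge(d-1)\sqrt N/10$. ∎

**Proof of Theorem 3(b).** Draw a uniform key $\sigma\in\{0,1\}^{h-1}$. A roll-out starts alive and remains alive exactly as long as its actions match the key. Its state at step $h$ is *win* if it is alive and *lose* otherwise. The only reward is $1$ at *win*. Playing $\sigma_t$ at step $t$, and action $0$ at step $h$, is optimal from every state. We take this policy as $\pi^*$.

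At steps $2,\dots,h-1$, the state is $(x,f_t(x))$ if alive and $(x,1-f_t(x))$ otherwise. Here $x$ is a fresh uniform element of the field with $2^{3h}$ elements. Each $f_t$ is the first bit of an independent uniform polynomial of degree below $2n$ over this field.

Thus $\log|\mathcal P|\le(h+6h^2n)\log2\le5h^2n$. At each step, the occupancy measure of an open-loop policy is a combination of four measures, indexed by status and action. Hence $\bar d\le4h$.

In $2n$ roll-outs, some $x$ repeats within a step with probability at most $h(2n)^2/2^{3h}\le1/4$. Without repeats, the values $f_t(x)$ are independent uniform bits. Until the first win, the observations can then be coupled with those of an environment that displays uniform bits and always ends in *lose*.

In that environment the actions are independent of $\sigma$, so some roll-out matches the key with probability at most $2n\cdot2^{1-h}\le1/4$. With probability at least $1/2$, all $2n$ roll-outs therefore earn zero. The optimal value is one, so $\mathrm{Reg}(n)\ge n$. ∎

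## C WHY NOT BOUND THE INFORMATION RATIO?

With few states, two roll-outs can reveal information by meeting in the same state. To prove Theorem 3(c), we make the probability of such a meeting independent of the key.

**Construction.** Draw $\sigma\in\{0,1\}^{h-1}$ uniformly. Each of steps $2,\dots,h-1$ has one *alive* state, one *heavy* state and $h^2$ *light* states. Their observed names are assigned by an independent uniform permutation at each step. The initial state is alive. Put

$$\alpha=\frac1h,\qquad c=\alpha^2+\frac{(1-\alpha)^2}{h^2},\qquad\delta=\frac c\alpha\le\frac2h.$$

The prior chooses a deterministic successor independently for each state-action pair at each step $t\le h-2$:

- The pair $(\text{alive},\sigma_t)$ leads to the heavy state with probability $\delta$, and otherwise to the alive state.
- Every other pair leads to the heavy state with probability $\alpha$, and otherwise to a uniformly chosen light state.

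At step $h-1$, the pair $(\text{alive},\sigma_{h-1})$ leads to *win* and all other pairs lead to *lose*. The reward and the choice of $\pi^*$ are as in the proof of Theorem 3(b).

**Information.** Before the final transition, any two distinct pairs have the same successor with probability exactly $c$. For two ordinary pairs, this is the definition of $c$. If one pair is $(\text{alive},\sigma_t)$, the probability is $\delta\alpha=c$. Identical pairs always have the same successor. Given whether the successors coincide, their names are uniform.

By induction, both roll-outs through step $h-1$, including their actions, are jointly independent of $\sigma$. Each wins with probability at most $2^{1-h}$.

Since the reward is known, the label adds no information to the trajectories. Hence $I(\pi^*;O_1)$ is at most the total entropy of the two final states:

$$I(\pi^*;O_1)\le2\cdot2^{1-h}\big(1+(h-1)\log2\big)\le4h\,2^{-h}.$$

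**Regret.** The expected optimal value is $(1-\delta)^{h-2}\ge\exp(-2)$. For $h\ge6$, each roll-out therefore has expected regret at least $\exp(-2)-2^{1-h}\ge1/10$. The information ratio is at least $2^h/(400h)$. ∎
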